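# Lower Bounds on Orbit Sums for Resampling Weighted $v$-Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Park and Fu compute the $r$-th permutation or bootstrap moment of a weighted $v$-statistic of order $d$ from a list of data function orbit sums. For fixed $d\ge2$, we ask how far this list can be shortened by a continuous summary that works for all weights on an open set of data arrays. Let $c(r)$ count the connected orbits of order at most $r$, and let $N$ be the number of entries in a data array on $n\ge dr$ observations. If $N\ge e^{Kr}c(r)$, where $K$ depends only on $d$, their list is optimal up to a factor $1+o(1)$ as $r\to\infty$. Otherwise every summary has length at least $N^{1-o(1)}$. All connected orbit sums are needed exactly when $n$ reaches a threshold $c(r)(\log r)^{-(d-1)r}e^{O(r)}$, far above the value $c(r)^{1/d}$ suggested by counting parameters. The same construction gives the optimal exponent for the number of vertices in the Erdős–Lovász–Spencer independence theorem.

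## 1 Introduction

Permutation and bootstrap distributions are often described by their moments. For weighted $v$-statistics, Zhou, Park and Fu [13] obtain these moments without drawing a single resample. They reduce the data to one sum for each orbit of a group action, do the same for the weights, and combine the two lists. The data list can then be reused for any weights, such as any grouping of the observations.

The length of this list grows faster than exponentially in the moment order. Two savings are evident. The sums for disconnected orbits are polynomials in those for connected orbits, and one never needs more numbers than the data array contains. Further savings would have to come from nonlinear relations among the connected sums.

For a fixed order and a sufficiently large sample, there are no such relations. For graphs, this goes back to Whitney [11] and to Erdős, Lovász and Spencer [7]; Thiéry [10] studies the corresponding invariant ring. The standard argument uses a disjoint union of small examples, one for each orbit. It therefore needs more observations than there are orbits, whereas counting parameters requires only about the $d$-th root of that number. We know of no earlier result that narrows this gap. Recent work treats the linear dimension of spaces of invariants [6], invariants that identify generic data [2, 3], and the time needed to evaluate a single sum [4].

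In this paper, we close the gap up to a factor $e^{O(r)}$, which is a vanishing power of the number of orbits. Almost all connected sums become independent near the point allowed by counting parameters, and from there on the list of [13] is asymptotically optimal (Proposition 5). An exponentially small fraction remain dependent on the others up to a much larger sample size, which we also determine (Proposition 7). These bounds are unconditional. They concern the number of real quantities extracted from the data, not the time needed to compute each one.

## 2 Basic idea

Fix $d\ge2$. Logarithms are natural. Unspecified constants depend only on $d$ unless stated otherwise, and $O(\cdot)$ terms may have either sign. Write $h(i_1,\dots,i_d)$ for the data function evaluated at observations $i_1,\dots,i_d\in[n]$. This symmetric *data array* has $N=\binom{n+d-1}{d}$ free entries. For symmetric weights $w$, the resampled statistic is

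$$T=\sum_{i_1,\dots,i_d}w(i_1,\dots,i_d)\,h(\sigma i_1,\dots,\sigma i_d),$$

where $\sigma$ is a uniform permutation of $[n]$ or, for the bootstrap, a uniform map $[n]\to[n]$.

**Terminology.** An index orbit of [13] is an isomorphism class of hypergraphs $H$ without isolated vertices. The edges, called index sentences in [13], are multisets of $d$ vertices and may be repeated. The *order* of $H$ is its number of edges, and $v(H)$ is its number of vertices. Two vertices are *adjacent* if they share an edge. A vertex set is *connected* if the adjacency graph induced on it is connected. Put

$$\hom(H,h)=\sum_{\varphi:V(H)\to[n]}\ \prod_{e\in E(H)}h(\varphi(e)),$$

and let $\operatorname{inj}(H,h)$ be the same sum over injective maps. Up to constant factors, these are the relaxed and ordinary orbit sums of [13]. Let $u(r)$ count the orbits of order $r$, let $a_r$ count the connected ones, and put $c(r)=a_1+\dots+a_r$.

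For $n\ge dr$, expanding $T^r$ gives the formulas of [13]:

$$E_{\rm perm}T^r=\sum_H\frac{w_H\operatorname{inj}(H,h)}{n(n-1)\cdots(n-v(H)+1)},\qquad E_{\rm boot}T^r=\sum_H\frac{w_H\hom(H,h)}{n^{v(H)}}.\tag{1}$$

Here $H$ ranges over the orbits of order $r$, and $w_H$ is a fixed positive multiple of $\operatorname{inj}(H,w)$.

**Definition 1.** A *summary of length $q$* is a continuous map from a nonempty open set of data arrays to $\mathbb R^q$ such that arrays with the same image have the same $r$-th moment for every $w$.

For $d=2$, the open set could be the positive definite kernel matrices, or any small ball of them. A fixed kernel on data of fixed dimension is not covered, since its arrays need not fill an open set.

Let $\Phi(h)\in\mathbb R^{c(r)}$ list $\hom(H,h)$ for the connected orbits of order at most $r$. Let $\rho(n,r)$ be the maximum rank of the Jacobian $D\Phi(h)$. We call some of these sums *independent* if their gradients are linearly independent at some array. This is equivalent to algebraic independence.

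**Proposition 1.** For $n\ge dr$, the least length of a summary is $\rho(n,r)$, for both permutation and bootstrap.

Clearly $\rho\le\min\{c(r),N\}$. The rank is nondecreasing in $r$, and padding with zeros shows that it is nondecreasing in $n$. For example, when $d=2$ and $r=4$, formula (1) uses $79$ sums, while $c(4)=2+4+11+30=47$. The relative saving disappears as $r$ grows.

**Proposition 2.** With $\gamma=d\log d-d+1-\log d!$,

$$\log a_r=r\big((d-1)\log r-d\log\log r+\gamma+o(1)\big).\tag{2}$$

Moreover, $a_r\le c(r)\le u(r)=(1+o(1))a_r$.

For graphs, estimates of the form (2) go back to Lupanov [9]. We prove the version needed here. All proofs are in the supplementary material.

## 3 Independence

A disjoint union gives each orbit its own observations. We instead let orbits share observations and give each orbit its own *entry* of the array. The description of the orbit is divided among the observations that index this entry.

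**Definition 2.** A *split* of a connected hypergraph consists of:

1. a root edge $e_0$;
2. a partition of the vertices into connected parts $P_1,\dots,P_k$, each with a spanning tree rooted at a vertex of $e_0$;
3. a partition of the other edges into multisets $E_1,\dots,E_k$, where every edge of $E_i$ meets $P_i$.

The vertices are numbered $1,\dots,v$ in depth-first order, one tree after another. The edges of the trees are called *links*. The numbered multisets $E_i$ are called *loads*.

For example, $\{(1,2)(2,3)(3,4)(1,4)(1,3)\}$ has a split with root edge $(1,3)$, parts $\{1,2\}$ and $\{3,4\}$, and loads $\{(1,2)(2,3)\}$ and $\{(3,4)(1,4)\}$.

**Proposition 3.** Let $\mathcal F$ be a family of connected orbits of order at most $r$. Suppose each member has a split whose loads all belong to a common set $\mathcal A$. Then the sums $\hom(H,\cdot)$, $H\in\mathcal F$, are independent for every $n\ge e^{Cr}|\mathcal A|$, where $C$ is a constant.

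The proof uses spanning trees to force agreement of labels, as in proof labeling schemes [8], together with polarization and inclusion–exclusion. The sample size depends on the number of loads, which is much smaller than the number of orbits when the splits are balanced.

**Proposition 4.** For large $m$, all but a fraction $e^{-\Omega(m)}$ of the connected orbits of order $m$ have at most $2dm/\log m$ vertices and a split whose loads have at most $\lceil m/d\rceil$ edges each.

**Proposition 5.** There are constants $K,\kappa>0$ with the following properties.

(a) If $r$ is large and $N\ge e^{Kr}c(r)$, then
$$\rho(n,r)\ge(1-e^{-\kappa r})\,c(r)=(1-o(1))\,u(r).$$

(b) If $n$ is large and $N<e^{Kr}c(r)$, then $\rho(n,r)\ge N^{1-O(1/\log\log n)}$.

Thus either the list of [13] is asymptotically shortest, or no summary improves on the full array by a fixed power of $N$.

For permutation moments, interaction between data and weights does not help. Abelson [1] showed that two processors holding $w$ and $h$, computing with smooth functions, must exchange at least $\operatorname{rank}(\partial^2f/\partial w\,\partial h)$ real numbers to evaluate $f(w,h)$. For $f=E_{\rm perm}T^r$ at $w=h$, this matrix is $J^{\mathsf T}\Delta J$. Here $\Delta$ is positive diagonal and $J$ is the Jacobian of the orbit sums of order $r$. The proof of Proposition 1 shows that $J$ has generic rank $\rho(n,r)$.

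## 4 Dependence

The exceptional fraction in Proposition 5(a) cannot be removed. Join two rooted hypergraphs $F$ and $F'$ at their roots. The resulting sum has the form $\sum_{i=1}^np_F(i)p_{F'}(i)$. As $F$ and $F'$ vary, these sums form a matrix of rank at most $n$, so its minors of size $n+1$ vanish. Joining more pieces gives relations that persist for larger $n$.

**Proposition 6.** For positive integers $k,s$ with $k(s+1)\le r$,

$$c(r)-\rho(n,r)\ \ge\ \frac{a_s^k}{k!\,dr}-na_s.\tag{3}$$

In particular, for fixed $\delta>0$, large $r$ and $n\le c(r)^{1-\delta}$, we have $c(r)-\rho(n,r)\ge e^{-O_\delta(r)}c(r)$.

The best choice is about $\log r$ pieces. The next result shows that no relation of any kind persists much longer.

**Proposition 7.** We have $\rho(n,r)=c(r)$ if and only if $n\ge n^*(r)$, where

$$\log n^*(r)=(d-1)r\log r-(2d-1)r\log\log r+O(r).$$

Equivalently, $n^*(r)=c(r)(\log r)^{-(d-1)r}e^{O(r)}$.

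Table 1 collects the results. In its last row, the optimal summary $\Phi$ works for all arrays. The shorter summaries in the second row are local: they work near a generic array.

Table 1: Least summary length when $n=\lceil c(r)^\alpha\rceil$, with $\alpha$ fixed and $r\to\infty$.

| Range | $\rho(n,r)$ |
|---|---|
| $0<\alpha\le1/d$ | $N^{1-o(1)}$ |
| $1/d<\alpha<1$ | $(1-e^{-\Theta_\alpha(r)})\,c(r)$ |
| $\alpha\ge1$ | $c(r)$ |

## 5 Simple graphs

Erdős, Lovász and Spencer [7] bound the number of vertices instead of the number of edges. They prove that the limiting density vectors of the connected simple graphs with $2,\dots,k$ vertices fill a set with nonempty interior. The disjoint union argument uses a weighted graph on $2^{(1/2+o(1))k^2}$ vertices. Splitting halves the exponent, and this is optimal.

**Proposition 8.** Let $d=2$. The least $n$ for which the sums of all connected simple graphs with $2,\dots,k$ vertices are independent lies between $2^{k^2/4-O(k\log k)}$ and $2^{k^2/4+O(k)}$.

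By the rank theorem and Sard's theorem, this is also the least number of equal steps for which the density vectors of step graphons fill a set with nonempty interior.

## 6 Conclusion

For growing moment order and unrestricted weights and data arrays, the orbit sums of [13] are an asymptotically shortest summary until their number comes within a factor $e^{O(r)}$ of the size of the array. Complete independence of the connected sums requires a much larger sample, because of orbits with a cut vertex. We have not determined the constant in the $O(r)$ term of either threshold.

## References

[1] Abelson, H. (1980), Lower bounds on information transfer in distributed computations, J. ACM 27: 384–392.

[2] Bandeira, A., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., and Wein, A. (2023), Estimation under group actions: recovering orbits from invariants, Appl. Comput. Harmon. Anal. 66.

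[3] Blum-Smith, B., Huang, N., Cuturi, M., and Villar, S. (2024), A Galois theorem for machine learning, arXiv:2405.08097.

[4] Chen, X., Zhang, R., and Liu, L. (2025), On computing and the complexity of computing higher-order U-statistics, exactly, arXiv:2508.12627.

[5] Hoeffding, W. (1963), Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58: 13–30.

[6] Díaz, M., Drusvyatskiy, D., Kendrick, J., and Thomas, R. (2025), Invariant kernels: rank stabilization and generalization across dimensions, arXiv:2502.01886.

[7] Erdős, P., Lovász, L., and Spencer, J. (1979), Strong independence of graphcopy functions, in Graph Theory and Related Topics, Academic Press, 165–172.

[8] Korman, A., Kutten, S., and Peleg, D. (2010), Proof labeling schemes, Distributed Computing 22: 215–233.

[9] Lupanov, O. B. (1959), On asymptotic estimates of the number of graphs with $n$ edges, Dokl. Akad. Nauk SSSR 126.

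[10] Thiéry, N. M. (2000), Algebraic invariants of graphs; a study based on computer exploration, SIGSAM Bulletin 34; arXiv:0812.3082.

[11] Whitney, H. (1932), The coloring of graphs, Ann. of Math. 33: 688–718.

[12] Wright, E. M. (1967), A relationship between two sequences, Proc. London Math. Soc. (3) 17: 296–304.

[13] Zhou, C., Park, J., and Fu, Y. (2012), Fast resampling weighted $v$-statistics, Advances in Neural Information Processing Systems (NIPS).

## Supplementary material

We use one counting bound repeatedly. For $j\le r$ and $1\le\beta\le d$, the number of multisets of at most $j$ objects from a set of size at most $(dr)^\beta$ is at most

$$\frac{(2(dr)^\beta)^j}{j!}\le e^{O(r)}r^{(\beta-1)j},\tag{4}$$

because $r^j/j!\le e^r$.

### A. Proof of Proposition 1

The polynomials $w_H$ in (1) are nonzero and have disjoint sets of monomials, so they are linearly independent. Thus the moments for all $w$ determine all sums $\operatorname{inj}$, or all sums $\hom$, of order $r$. These two lists determine each other. Indeed, $\hom(H,h)$ is the sum of $\operatorname{inj}$ over the quotients of $H$ by vertex partitions, which is a unitriangular relation.

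Let $\tau=\sum_{i_1,\dots,i_d}h(i_1,\dots,i_d)$. Shrink the domain of a given summary so that $\tau$ is nonzero with constant sign and $D\Phi$ has rank $\rho$. The orbit of $r$ disjoint edges with distinct vertices gives $\tau^r$, and hence $\tau$. Adding $r-m$ such edges to an orbit $H$ of order $m$ gives $\tau^{r-m}\hom(H,h)$. So the summary determines $\Phi$. It is therefore injective on a $\rho$-dimensional disk on which $\Phi$ is injective. By invariance of domain, its length is at least $\rho$.

Conversely, $\hom$ is multiplicative over components, so $\Phi$ determines (1). Near a point of maximum rank, the constant rank theorem shows that $\rho$ coordinates of $\Phi$ determine the rest. ∎

### B. Proofs of Propositions 2 and 4

Put $\theta(m)=(d-1)\log m-d\log\log m+1-\log d!$.

**Step 1: the lower bound in (2).** Fix a small $\delta>0$. Put $x=(1-\delta)d$ and $v=\lfloor xm/\log m\rfloor$. Draw $m$ independent uniform $d$-tuples from $[v]$. The probability that $[v]$ is disconnected is at most

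$$\sum_{1\le j\le v/2}\binom vj\big(y^d+(1-y)^d\big)^m,\qquad y=j/v.$$

For $y$ below a suitable $y_0(\delta)>0$, the bracket is at most $e^{-xy}$, so the term is at most $(v/m)^j$. The other terms total at most $2^v(1-y_0)^m$. The probability is thus $o(1)$.

Each orbit arises from at most $v!\,m!\,d!^m$ of the $v^{dm}$ outcomes. Hence $\log a_m\ge m(\theta(m)+d\log x-x+o(1))$. Now let $\delta\to0$.

**Step 2: the upper bound in (2).** By (4), there are at most $e^{O(m)}m^{(2d/3-1)m}$ orbits with $v\le m^{2/3}$ vertices, which is negligible. Suppose $m^{2/3}<v\le dm$, and put $N_v=\binom{v+d-1}{d}$.

Number and process the vertices of a connected orbit in order of discovery. While the current vertex lies in an edge with undiscovered vertices, select that edge and number its new vertices consecutively. This selects $t<v$ edges. Their current vertices form a nondecreasing sequence, with at most $4^v$ possibilities. Their numbers of new vertices have at most $2^v$ possibilities. There remain $(d-1)t-v+1$ unspecified positions in the selected edges, and a multiset of $m-t$ other edges. The number of encodings is at most

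$$8^vv^{(d-1)t-v+1}\frac{(N_v+2m)^{m-t}}{(m-t)!}\le e^{o(m)}\Big(\frac{8\,d!\,m}{v}\Big)^v\frac{v^{dm-v}}{d!^m\,m!}.\tag{5}$$

Here we used $N_v+2m=(1+o(1))v^d/d!$ and $1/(m-t)!\le m^t/m!$.

Write $v=xm/\log m$. The logarithm of the last fraction in (5) is

$$m\Big(\theta(m)+d\log x-x\frac{\log v}{\log m}+o(1)\Big).$$

The preceding factors are always at most $e^{O(m)}$, and $\log v/\log m>2/3$. Values of $x$ outside a suitable fixed compact subinterval of $(0,\infty)$ therefore contribute an exponentially small fraction of the lower bound from Step 1. Inside that interval, (5) is at most $\exp\{m(\theta(m)+d\log x-x+o(1))\}$, uniformly.

The function $d\log x-x$ has its unique maximum at $x=d$. Summing over $v$ and $t$ proves (2). It also shows that all but a fraction $e^{-\Omega(m)}$ of the connected orbits have $1\le x\le2d$.

**Step 3: typical orbits.** Fix $\eta>0$ sufficiently small in terms of $d$, and then $\varepsilon>0$ sufficiently small in terms of $\eta$. Call a connected orbit *typical* if $1\le x\le2d$ and every vertex set $U$ contains $((|U|/v)^d\pm\varepsilon)m$ edges.

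Suppose $1\le x\le2d$ and put $m'=m-t=m-o(m)$. Let $pN_v$ of the possible edges lie inside $U$. The number of multisets of $m'$ edges with exactly $j$ inside $U$ is at most

$$\frac{(pN_v+m)^j((1-p)N_v+m)^{m'-j}}{j!\,(m'-j)!}=\frac{(N_v+2m)^{m'}}{m'!}\Pr\{\operatorname{Bin}(m',p')=j\},$$

where $p'=(pN_v+m)/(N_v+2m)=(|U|/v)^d+o(1)$.

Failure at $U$ requires $|j-p'm'|\ge\varepsilon m/2$. By Hoeffding's inequality [5], this has probability at most $2e^{-\varepsilon^2m/2}$. There are $2^v=e^{o(m)}$ sets $U$. Inserting these factors in (5) shows that all but a fraction $e^{-\Omega(m)}$ of the connected orbits are typical.

**Step 4: typical orbits have balanced splits.** Divide the vertices into $d$ classes $V_i$ of nearly equal size. The adjacency graph on $V_i$ has a component $C_i$ with at least $|V_i|-\eta v$ vertices. Otherwise its components could be grouped into two sets $A,B$, each of size at least $\eta v$. Every edge inside $A\cup B$ would then lie inside $A$ or inside $B$. But typicality gives at least $(\eta^d-3\varepsilon)m>0$ other edges inside $A\cup B$.

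By inclusion–exclusion, at least $(d!\prod_i(|C_i|/v)-2^d\varepsilon)m>0$ edges meet every $C_i$. Take one as the root edge. Extend the $C_i$ to a partition into connected sets $P_i$ by repeatedly attaching an unassigned vertex to an adjacent part.

For $0<j<d$, a union of $j$ parts has at most $(j/d+2d\eta)v$ vertices. It therefore contains at most

$$\big((j/d+2d\eta)^d+\varepsilon\big)m\le jm/d$$

edges. By Hall's theorem, each edge can be assigned to a part that it meets, with at most $\lceil m/d\rceil$ edges per part. This proves Proposition 4.

**Step 5: growth of $a_m$.** Suppose the automorphism group of a typical orbit has at most $v/2$ vertex classes. By Burnside's lemma, some automorphism $\pi$ fixes at most $v/2$ vertices. There are at most $v!=e^{O(m)}$ choices of $\pi$.

Let $i$ edges lie inside its fixed set, so $i\le m/2$ by typicality. Let $j$ further edges be fixed by $\pi$. Each of these contains a pair $z\ne\pi z$, leaving at most $v^{d-1}$ candidates. The remaining edges are determined by at most $(m-i-j)/2$ representatives. By (4), the number of such orbits is at most

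$$e^{O(m)}\max_{i,j}m^{(d-1)i+(d-2)j+(d-1)(m-i-j)/2}\le e^{O(m)}m^{(d-1)m-m/4}=o(a_m).$$

Thus at least $a_m/2$ connected orbits have at least $m/(2\log m)$ vertex classes. Each admits $\Omega((m/\log m)^d)$ inequivalent additions of a marked edge on its own vertices. An orbit of order $m+1$ has at most $m+1$ markings.

Put $\psi(m)=m^{d-1}/\log^d(m+1)$. The preceding count and (2) give a constant $C$ such that, for large $m$ and all $1\le j\le s$,

$$a_{m+1}\ge\psi(m)a_m/C,\qquad a_j\le(C\psi(s))^j.\tag{6}$$

The second bound also uses that $\psi$ is positive and eventually increasing.

**Step 6: almost all orbits are connected.** We follow the convolution argument of Wright [12]. Put $\zeta_r=\sum_{1\le j\le r/2}a_ja_{r-j}/a_r$. By (6), the $j$-th term is at most $(C'\psi(j)/\psi(r))^j$. This tends to zero for fixed $j$, and is at most $2^{-j}$ for $j\le\delta r$ if $\delta$ is a small constant. For $\delta r<j\le r/2$, the term is $e^{-\Omega(r)}$ by (2). Hence $\zeta_r\to0$.

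Removing a smallest component gives $u(r)\le a_r+\sum_{j\le r/2}a_ju(r-j)$. Induction now yields $u(r)\le Ba_r$ for a constant $B$, and then $u(r)\le(1+B\zeta_r)a_r$. Finally, padding with disjoint edges as in Section A gives $c(r)\le u(r)$. ∎

### C. Proof of Proposition 3

The *frame* of a split consists of its numbered forest, its root edge and the sizes $m_i=|E_i|$. There are at most $4^v$ forests numbered in depth-first order on $v\le dr$ vertices, and $k\le d$. So there are $e^{O(r)}$ frames.

Fix a frame with $v$ vertices and $m=1+\sum m_i$ edges. Order the edges of each $A\in\mathcal A$ arbitrarily, and put

$$X=\{(x,A):\ x\in P_i,\ A\in\mathcal A,\ |A|=m_i\text{ for some }i\}.$$

Call $x$ the *projection* and $A$ the *label* of the point $(x,A)$. A multiset of $d$ points is *coherent* if any two of its points that project to the same part have the same label.

A *slot* is a pair $(i,j)$ with $1\le j\le m_i$. For each slot, define a symmetric zero–one array $g_{ij}$ on $X$. Its entry is one exactly when the multiset is coherent, contains a point $(x,A)$ with $x\in P_i$, and projects to the $j$-th edge of $A$.

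For a set $L$ of links, let the superscript $L$ erase every entry whose projection contains both ends of a link in $L$. For a set $S$ of slots, put $h_{S,L}=\sum_{(i,j)\in S}g_{ij}^L$. These arrays depend only on the frame and on $\mathcal A$.

Now let $H\in\mathcal F$ have this frame. Lift each $x\in P_i$ to $(x,E_i)$, and let $\xi_H$ be the indicator array of the lifted root edge. Define

$$y_H=\sum_{S,L}(-1)^{m-1-|S|+|L|}\,D\Phi(h_{S,L})\,\xi_H^L.\tag{7}$$

Expand the coordinate $y_H(G)$ by the product rule. Its terms are indexed by an edge $f$ of $G$, a map $\varphi:V(G)\to X$, and a map $\alpha$ from the other edges of $G$ to slots, subject to

$$\xi_H(\varphi(f))=1,\qquad g_{\alpha(e)}(\varphi(e))=1\quad(e\ne f).$$

The alternating sum over $S$ keeps exactly the triples with $\alpha$ surjective. The sum over $L$ keeps exactly those in which every link lies in the projection of some $\varphi(e)$, with $e=f$ allowed. Each surviving triple contributes $1$.

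Suppose a triple survives. Then $G$ has at least $m$ edges. Every element of $[v]$ is a root or an end of a link, so the projection of $\varphi$ is onto and $v(G)\ge v$.

If both bounds are equalities, then $\alpha$ and the projection of $\varphi$ are bijections. Each $x\in[v]$ receives a single label. Coherence makes the labels agree along every link, and the edge $f$ gives the root of $P_i$ the label $E_i$. The edge in slot $(i,j)$ therefore projects to the $j$-th edge of $E_i$. Hence $G\cong H$.

For $G=H$, the lift itself gives a surviving triple. The matrix $(y_H(G))_{H,G\in\mathcal F}$ is thus triangular with positive diagonal when orbits are sorted by their number of edges plus vertices.

Let $h$ be the direct sum of all arrays $h_{S,L}$ for all frames, with zeros at entries that meet different blocks. It uses at most $e^{O(r)}2^r2^{dr}dr|\mathcal A|$ observations. For connected $G$, the function $\hom(G,\cdot)$ is additive over direct sums. So every vector (7) lies in the image of $D\Phi(h)$, and the rows of $D\Phi(h)$ indexed by $\mathcal F$ are independent. ∎

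### D. Proof of Proposition 5

Let $\mathcal F$ consist of the orbits supplied by Proposition 4 with $r/2\le m\le r$. By that proposition and (2), $|\mathcal F|\ge(1-e^{-\kappa r})c(r)$ for some $\kappa>0$.

Every load has at most $q=\lceil r/d\rceil$ edges, on vertices numbered at most $V=2dr/\log r$. The number of such loads is at most $(2V^d)^q/q!=c(r)^{1/d}e^{O(r)}$. Since $n\ge N^{1/d}$, Proposition 3 proves (a) for sufficiently large $K$.

For (b), take the largest $s$ with $e^{Ks}c(s)\le N$. Then $s<r$, $s\to\infty$ with $n$, and $s=O(\log n/\log\log n)$. By (a) and (2),

$$\rho(n,r)\ge\rho(n,s)\ge c(s)/2\ge e^{-O(s)}c(s+1)\ge e^{-O(s)}N.\qquad∎$$

### E. Proof of Proposition 6

Choose a vertex $x_F$ in each connected orbit $F$ of order $s$. Given $F_1,\dots,F_k$, take disjoint copies, a new vertex $z$, and the $k$ edges $(z,x_{F_j},\dots,x_{F_j})$. The result $B$ is connected and has order at most $r$.

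Deleting $z$ and its edges recovers the multiset $\{F_1,\dots,F_k\}$. There are at most $dr$ candidates for $z$, so at least $a_s^k/(k!\,dr)$ distinct orbits arise. On the other hand,

$$\hom(B,h)=\sum_{i=1}^n\prod_{j=1}^kp_{F_j}(i),$$

where

$$p_F(i)=\sum_{\varphi:V(F)\to[n]}h(i,\varphi(x_F),\dots,\varphi(x_F))\prod_{e\in E(F)}h(\varphi(e)).$$

All these coordinates of $\Phi$ factor through the $na_s$ polynomials $p_F(i)$. Their gradients span a space of dimension at most $na_s$, which proves (3).

For the last assertion, take $k=\lceil2/\delta\rceil$ and $s=\lfloor r/k\rfloor-1$. By (2), $a_s^k\ge e^{-O_\delta(r)}c(r)$, whereas $na_s\le c(r)^{1-\delta/2+o(1)}$. ∎

### F. Proof of Proposition 7

Put $\Lambda=(d-1)r\log r-(2d-1)r\log\log r$. Proposition 3 and monotonicity in $n$ show that a threshold $n^*(r)$ exists. Assume $r$ is large.

**Lower bound.** Take $k=\lfloor\log r\rfloor$ and $s=\lfloor r/k\rfloor-1$. Then $\log a_s=s(\Lambda/r+O(1))$ and $(k-1)s=r-O(r/\log r)$. By (3),

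$$n^*(r)\ge\frac{a_s^{k-1}}{k!\,dr}\ge e^{\Lambda-O(r)}.$$

**Upper bound.** By Proposition 3, it suffices to split all connected orbits using at most $e^{\Lambda+O(r)}$ loads in total. Put $b=\lceil3r\log\log r/\log r\rceil$, and call a load *light* if it has at most $r-b$ edges. Since $3(d-1)\ge2d-1$, bound (4) gives at most $e^{\Lambda+O(r)}$ light loads.

An orbit of order $m\le r-b$ has a split with one part and a light load. The orbits with one vertex add at most $r$ loads. Consider any other orbit, so that $m\ge6b$. Call a vertex set *heavy* if it meets at least $2b$ edges.

*Case 1: the vertices divide into two connected heavy sets.* Choose a root edge meeting both. Give each part $b-1$ other edges that it meets, and assign each remaining edge to a part that it meets. Both loads are light.

*Case 2: there is no such division.* Take a spanning tree of the adjacency graph. Deleting any tree edge leaves exactly one heavy side. Direct the edge toward that side, and let $z$ be a sink. No branch of the tree at $z$ is heavy.

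We claim that no component of the adjacency graph with $z$ deleted is heavy either. Such a component is a union of branches. If it were heavy, we could join its branches one at a time, keeping the union connected, until the union first became heavy. That union meets fewer than $4b$ edges. Its complement is connected through $z$ and meets more than $m-4b\ge2b$ edges. This would put us in Case 1.

Group the edges into *petals* according to the component they meet. Each copy of $(z,\dots,z)$ is a separate petal. Let $P_2$ be a component with a largest petal, of size $s<2b$, and let $P_1$ be the remaining vertices. Choose a root edge containing $z$ and a vertex of $P_2$. The other edges of this petal form a light load $E_2$.

The load $E_1$ lies inside $P_1$. It is rooted at $z$, has at most $r-s$ edges, and has petals of size at most $s$. Fix one spanning tree and one depth-first numbering for each rooted isomorphism type. Since $P_1$ is numbered first, each type contributes only one load.

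There are at most $2^r$ sequences of petal sizes, and at most $dj\,a_j$ rooted petals of size $j$. By (6), the number of types for a given $s$ is at most $e^{O(r)}\psi(s)^{r-s}$.

For $s\le\sqrt r$, this is at most $e^\Lambda$. For $s>\sqrt r$, write $s=xr/\log r$. Then

$$\log\psi(s)=\Lambda/r+(d-1)\log x+O(1),\qquad\log\psi(s)\ge\tfrac14\log r.$$

Apply the first estimate to $r\log\psi(s)$ and the second to $s\log\psi(s)$. This gives

$$(r-s)\log\psi(s)\le\Lambda+r\big((d-1)\log x-x/4\big)+O(r)\le\Lambda+O(r).$$

Summing over $s$ completes the proof. ∎

### G. Proof of Proposition 8

Graphs with a vertex adjacent to all others give at least $2^{\binom{k-1}2}/k!$ connected isomorphism types. Independence requires $n(n+1)/2$ to be at least this number, which proves the lower bound.

For the upper bound, restrict $\Phi$ to the simple graphs in question and repeat Section C without slots. A frame now consists only of a forest and a root edge, and $X=[v]\times\mathcal A$. Use a single array $g$, equal to one on each coherent pair whose projection belongs to the label of one of its points, and zero elsewhere. Put

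$$y_H=\sum_L(-1)^{|L|}D\Phi(g^L)\,\xi_H^L.$$

As before, $y_H(H)>0$, and $y_H(G)\ne0$ implies $v(G)\ge v(H)$. In the case of equality, the labels are forced and $G$ is isomorphic to a spanning subgraph of $H$. The matrix is triangular when graphs are sorted by increasing number of vertices and then by decreasing number of edges. So $e^{O(k)}|\mathcal A|$ observations suffice.

To choose the splits, apply the spanning tree argument of Section F with *heavy* meaning at least $v/3$ vertices. There are again two cases.

In the first, there are two connected parts, each with at most $2k/3$ vertices and hence at most $\lfloor k^2/4\rfloor$ internal pairs. After numbering, the parts are intervals. For each choice of their sizes, fix an allocation of the crossing pairs so that each part owns at most $\lfloor k^2/4\rfloor$ pairs in total. This is possible because $\binom k2\le2\lfloor k^2/4\rfloor$. Assigning each edge to its owner uses at most $2k^2\,2^{k^2/4}$ loads.

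In the second, deleting some vertex $z$ leaves components with fewer than $k/3$ vertices each. Use a split with one part. There are at most $k^{k+1}$ choices for $z$ and the components, and each allows at most $k^2/6+k$ pairs as edges. For large $k$, this gives fewer than $2^{k^2/4}$ loads.

Thus $|\mathcal A|\le2^{k^2/4+O(\log k)}$, and the upper bound follows. ∎
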